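\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\begin{document}

\title{On the Bias of Tracking Differentiator:\\ Classical Derivatives with and without Input Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The states of Han's nonlinear tracking differentiator are known to approximate the generalized derivatives of its input. This paper asks whether their means converge to the classical derivatives as the gain $r$ grows. The input is smooth with bounded derivatives, the noises are stationary, and the nonlinearity is locally Lipschitz and satisfies a Lyapunov condition for exponential stability. Without noise the answer can be negative, even for the first derivative of a ramp. We prove that colored input noise of intensity at least of order $r^{-1/2}$ makes the bias of every derivative estimate $O(1/r)$, for every such nonlinearity. For differentiators of order three or more, no smaller order of intensity guarantees this rate. For nonlinearities of class $C^s$ near the origin, $s>1$, we find the exact worst-case order of the bias at every noise level. In particular, without input noise, uniform mean square convergence of the estimate of the $k$-th derivative holds throughout this class if and only if $k<2s$.
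\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{eedback} laws often need derivatives of a signal that is measured with noise. In active disturbance rejection control \cite{Han2009} they are supplied by the tracking differentiator (TD) of Han and Wang \cite{Han1994}, a chain of integrators closed by a nonlinear feedback with a large gain $r$. The linear TD was analyzed in \cite{Guo2002}. Guo and Zhao \cite{Guo2011}, \cite[Chapter 2]{Guo2016} proved for nonlinear TD that the first state converges to the input, so that the other states converge to its generalized derivatives. Wu, Zhou, Guo and Deng \cite{Wu2022} added colored noise to the input, and colored and white noise to the TD itself. They bounded the limiting mean square errors by multiples of the second moment of the input noise, the derivative estimates being again integrated against a test function.

A controller, however, uses the present value of a derivative estimate, and convergence of distributions does not control this value. Pointwise estimates are elementary for linear TD. They are stated in \cite{Wang2007,Wang2011} for TD with a finite-time stable nominal system, a property which excludes locally Lipschitz feedback. They are also available for differentiators of a different structure, see, for instance, \cite{Levant1998,Seeber2026}. For the TD of \cite{Wu2022} the following question seems not to have been raised: \emph{is it an asymptotically unbiased estimator of the classical derivatives, and how does the answer depend on the input noise?}

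The paper makes two contributions, both for smooth inputs with bounded derivatives, stationary noises, and the assumption of \cite{Wu2022} on the nonlinearity. The first is that input noise removes bias. A noise-free TD may fail to differentiate a ramp. With input noise of intensity at least of order $r^{-1/2}$, every TD in the class has bias $O(1/r)$ in all its derivative estimates, and for orders $n\ge3$ this threshold is sharp. The second is the exact worst-case order of the bias when the nonlinearity is $C^s$ near the origin, $s>1$. Without input noise, such a nonlinearity guarantees precisely the derivatives of order less than $2s$.

That noise can linearize an averaged response is an old idea, known as dither \cite{Zames1976} or noise-induced linearization \cite{Dykman1994}. Deriving a differentiable response from exponential mixing is the approach of \cite{Hairer2010}, and differentiating expectations through a likelihood ratio is standard \cite{Fournie1999}. The difficulty here is mixing. A scalar noise enters through a function which is merely Lipschitz and may be locally independent of the tracking error, and the constants must be uniform under rescaling. We follow the route from solid controllability \cite{Agrachev2005} to mixing taken by Shirikyan \cite{Shirikyan2017}, and use the weighted distance of Hairer and Mattingly \cite{Hairer2011}. The criteria in \cite{Shirikyan2017,Mertz2024,Cheng2026} need an endpoint map which is at least locally differentiable, and the density bounds in \cite{Delarue2010} need a nondegenerate derivative along the chain. We use instead the fact that a Lipschitz map increases volume by at most a fixed factor.

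Section \ref{Se2} formulates the problem and collects three tools. Section \ref{Se3} states the main results, whose proofs are in the Appendices. Section \ref{Se4} gives two examples, and Section \ref{Se5} concludes.

\section{Problem formulation and preliminaries}\label{Se2}

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis of $\R^n$, $\|X\|_p=(\E\|X\|^p)^{1/p}$, and $|z|_Q=(z^\top Qz)^{1/2}$ for a positive definite matrix $Q$. The oscillation of a path $\eta$ on an interval $I$ is $\osc_I\eta=\sup_{\tau,\tau'\in I}\|\eta(\tau)-\eta(\tau')\|$, and $u_+=\max\{u,0\}$. For $s\ge1$, a function is of class $C^s$ if its derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$. Thus $s=1$ means Lipschitz. We fix a smooth $\chi:\R\to[0,1]$ which equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

Let $n\ge2$. The TD of \cite{Wu2022} is
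\begin{equation}\label{TD}
\left\{\begin{aligned}
dx_i&=x_{i+1}\,dt,\qquad 1\le i\le n-1,\\
dx_n&=r^nf\Big(x_1-v-\sigma_1w_1,\frac{x_2}{r},\dots,\frac{x_n}{r^{n-1}}\Big)dt+\sigma_2w_2\,dt+\sigma_3\,dB_3 .
\end{aligned}\right.
\end{equation}
Here $v$ is the input signal, $B_1,B_2,B_3$ are independent standard Brownian motions, and the colored noises solve
\[
dw_i=-\alpha_iw_i\,dt+\alpha_i\sqrt{2\beta_i}\,dB_i,\qquad \alpha_i,\beta_i>0,\quad i=1,2.
\]
Put $F(z)=(z_2,\dots,z_n,f(z))^\top$. The first assumption is that of \cite{Wu2022}.

{\bf Assumption (A1).} The function $f$ is locally Lipschitz, $f(0)=0$, and there are a twice continuously differentiable $V$ and positive constants $\lambda_i,c_i$ such that, for all $z\in\R^n$ and $j=1,n$,
\[
\lambda_1\|z\|^2\le V(z)\le\lambda_2\|z\|^2,\quad \nabla V(z)\cdot F(z)\le-\lambda_3\|z\|^2,\quad
|\partial_jV(z)|\le c_1\|z\|,\quad |\partial_j^2V(z)|\le c_2 .
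\]

{\bf Assumption (A2).} The signal $v:\R\to\R$ is smooth, and it and each of its derivatives are bounded. The processes $w_1,w_2,B_3$ are independent, and $w_1,w_2$ are stationary. The initial value $x(0)\in\R^n$ and the numbers $\sigma_2,\sigma_3$ are fixed, whereas $\sigma_1\in[0,\bar\sigma]$ may depend on $r$.

Fix $T>0$. The object of this paper is the bias
\[
\mathcal B_k=\sup_{t\ge T}|\E x_{k+1}(t)-v^{(k)}(t)|,\qquad 1\le k\le n-1 .
\]
All estimates are asserted for $r\ge r_0$. The positive constants $r_0,C,c$ may depend on the fixed data, including $f,v,T,\bar\sigma$, and on the orders $p,N,j$ of moments, powers and derivatives. They never depend on $r$, $\sigma_1$, time, or the window length $L$ used below.

We extend the noises to negative times. As in \cite{Wu2022}, set $y_1(\tau)=(x_1-v-\sigma_1w_1)(\tau/r)$ and $y_i(\tau)=r^{1-i}x_i(\tau/r)$ for $i\ge2$. Define
\[
\nu=\sigma_1\alpha_1\sqrt{\frac{2\beta_1}{r}},\quad a=\frac{\alpha_1}{r},\quad
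U(\tau)=\frac{\sqrt r\,w_1(\tau/r)}{\alpha_1\sqrt{2\beta_1}},\quad
\zeta(\tau)=\frac{\sigma_2}{r^n}\int_0^\tau w_2\Big(\frac ur\Big)du+\frac{\sigma_3}{r^{n-1}}B_3\Big(\frac\tau r\Big).
\]
Then $dU=-aU\,d\tau+d\hat B$ for a standard Brownian motion $\hat B$, and $U(\tau)$ is centered Gaussian with variance $r/(2\alpha_1)$. On intervals $I$ of length at most one,
\begin{equation}\label{osc}
\|\osc_IU\|_p\le C,\qquad \|\osc_I\zeta\|_p\le C(r^{-n}+|\sigma_3|r^{1/2-n}).
\end{equation}
The process $y$ solves the \emph{error system}, by which we mean the case $t=0$ of
\begin{equation}\label{err}
dY=\big[F(Y)-r^{-1}\dot v(t+\tau/r)e_1\big]d\tau-\nu e_1\,dU+e_n\,d\zeta .
\end{equation}
By stationarity, (\ref{err}) on $[-L,0]$ is a copy in law of the error system on $[rt-L,rt]$. For any solution $y$ of the error system with locally bounded second moments, the function $m(t)=\E y_1(rt)$ satisfies
\begin{equation}\label{mk}
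m^{(k)}(t)=r^k\E y_{k+1}(rt)-v^{(k)}(t),\qquad 1\le k\le n-1 .
\end{equation}
The problem is therefore to bound the derivatives of $m$.

We call a globally Lipschitz $f$ \emph{dissipative} if $f(0)=0$ and $z^\top QF(z)\le-\gamma|z|_Q^2$ on $\R^n$, for some positive definite $Q$ and $\gamma>0$. We call it \emph{contracting} if $(z-z')^\top Q(F(z)-F(z'))\le-\gamma|z-z'|_Q^2$ for all $z,z'$. The next three lemmas are proved in Appendix A.

\begin{lemma}\label{path}
Let $G(\tau,z)$ be continuous and $\Lambda$-Lipschitz in $z$, with $z^\top QG(\tau,z)\le-\gamma|z|_Q^2$. If $\eta$ is continuous and $dz=G(\tau,z)d\tau+d\eta$ on $[\tau_0,\tau_1]$, then
\[
|z(\tau_1)|_Q\le e^{-\gamma(\tau_1-\tau_0)}|z(\tau_0)|_Q+C\sum_{0\le j<\tau_1-\tau_0}e^{-\gamma j}\osc_{I_j}\eta ,
\]
where $I_j=[\tau_1-j-1,\tau_1-j]\cap[\tau_0,\tau_1]$ and $C$ depends only on $Q$ and $\Lambda$.
\end{lemma}

\begin{lemma}\label{local}
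Under (A1) and (A2), system (\ref{TD}) has a unique global solution, and some dissipative $\tilde f$ coincides with $f$ near the origin. Fix any such $\tilde f$. For $t_0\ge T$, let $\tilde y$ solve the error system with $\tilde f$ in place of $f$, starting from $y(\tau_0)$ at time $\tau_0=r(t_0-T/2)$. Then, for all $p$ and $N$,
\[
\sup_{\tau\ge\tau_0}\|\tilde y(\tau)\|_p\le Cr^{-1/2},\qquad \|y(rt_0)-\tilde y(rt_0)\|_2\le Cr^{-N}.
\]
\end{lemma}

\begin{lemma}\label{CM}
Assume (A2). Let $L\ge1$ and $h_{\theta,t}(\tau)=\theta\int_{-L}^\tau\dot v(t+u/r)du$. Let $\Phi(\theta,t)$ be the value of a fixed measurable functional at the pair of paths $(U+h_{\theta,t},\zeta)$ on $[-L,0]$, and suppose that it is square integrable for all $(\theta,t)$. Then $\E\Phi$ is smooth, and each of its partial derivatives of order $j$ satisfies
\[
|\partial^j\E\Phi(\theta,t)|\le C(1+|\theta|)^jL^{j/2}\|\Phi(\theta,t)\|_2,
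\]
with $C$ independent of the functional.
\end{lemma}

\section{Main results}\label{Se3}

For $\nu>0$ put $f_\nu(z)=f(\nu z)/\nu$ and $F_\nu(z)=F(\nu z)/\nu$. In units of the noise, $Z=Y/\nu$, equation (\ref{err}) has the form
\begin{equation}\label{Z}
dZ=[F_\nu(Z)-b(\tau)e_1]d\tau-e_1\,dU+\nu^{-1}e_n\,d\zeta .
\end{equation}
Dissipativity gives no contraction between two solutions of (\ref{Z}). The following lemma shows that their means nevertheless forget the initial values, uniformly in the scale $\nu$.

\begin{lemma}\label{mix}
Suppose that $f$ is dissipative, (A2) holds, and $\sigma_1\ge\kappa r^{-1/2}$ for a fixed $\kappa>0$. Fix $K>0$. Let $0\le L\le r$, and let $b$ be deterministic and continuous with $|b|\le K$. Let $Z,Z'$ solve (\ref{Z}) on $[\tau_1-L,\tau_1]$, with initial values which are determined by the past of the noises and have $L^2$ norms at most $K$. Then, for every $N$,
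\[
\|\E Z(\tau_1)-\E Z'(\tau_1)\|\le C(e^{-cL}+r^{-N}),
\]
with constants that depend on $b$ and on the initial values only through $K$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

The first theorem needs no smoothness of $f$ beyond (A1).

\begin{theorem}\label{th1}
Suppose that (A1) and (A2) hold and that $\sigma_1\ge\kappa r^{-1/2}$ for a fixed $\kappa>0$. Then, for $1\le k\le n-1$:

(i) $\mathcal B_k\le C/r$;

(ii) there is a number $d_r$ with $|d_r|\le C$, independent of $v$, $x(0)$ and $k$, such that
\[
\sup_{t\ge T}\Big|\E x_{k+1}(t)-v^{(k)}\Big(t-\frac{d_r}{r}\Big)\Big|\le\frac{C}{\sigma_1r^{3/2}} .
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
For fixed $\sigma_1>0$, part (ii) says that, up to $O(r^{-3/2})$, the mean derivative estimates are the exact derivatives shifted by one common time. This concerns the mean, and the variance of a single TD may grow with $r$. Lemmas \ref{path} and \ref{local} give $\|y(rt)\|_2\le C\nu$ for $t\ge T$ in the present regime. Hence the average of $x_{k+1}(t)$ over $M$ copies of the TD with independent noises has root mean square error at most $C(r^{-1}+\sigma_1r^{k-1/2}M^{-1/2})$.
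\end{remark}

For weaker noise the smoothness of $f$ matters. Set
\[
\delta=r^{-2}+\sigma_1r^{-1/2}.
\]

\begin{theorem}\label{th2}
Suppose that (A1) and (A2) hold and that $f$ is of class $C^s$ near the origin for some $s>1$. Then, for $1\le k\le n-1$:

(i) $\mathcal B_k\le C(r^{-1}+r^{-k}\delta^{s-k})$;

(ii) $\displaystyle\sup_{t\ge T}\|x_{k+1}(t)-v^{(k)}(t)\|_2\le C\big(r^{-1}+r^{-k}\delta^{s-k}+\sigma_1r^{k-1/2}+|\sigma_3|r^{k-n+1/2}\big)$.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

One TD and one signal attain the bound (i) for all $k$ and all noise levels.

\begin{theorem}\label{th3}
Let $s\ge1$, $v(t)=-\cos t$ and
\begin{equation}\label{fs}
f(z)=-\sum_{i=1}^n\binom{n}{i-1}z_i+\varepsilon\chi(z_2)(z_2)_+^s ,
\end{equation}
where $\varepsilon>0$ is fixed and sufficiently small. Then $f$ is of class $C^s$ and satisfies (A1), and under (A2)
\[
\mathcal B_k\ge c(r^{-1}+r^{-k}\delta^{s-k}),\qquad 1\le k\le n-1 .
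\]
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{remark}
The noise threshold in Theorem \ref{th1} is sharp for every $n\ge3$. Indeed, Theorem \ref{th3} with $s=1$ gives $r\mathcal B_2\ge c/(r^{-1}+\sigma_1r^{1/2})$, which is unbounded whenever $\liminf_{r\to\infty}\sigma_1r^{1/2}=0$.
\end{remark}

\begin{remark}
Let $s>1$, $1\le k\le n-1$ and $\sigma_1=r^{-\mu}$ with $0\le\mu\le\infty$, where $\mu=\infty$ means $\sigma_1=0$. By Theorems \ref{th2} and \ref{th3}, $\mathcal B_k\to0$ for all $f$ of class $C^s$ and all $v$ satisfying (A1) and (A2) if and only if
\[
(k-s)\min\{2,\mu+\tfrac12\}<k .
\]
For $\sigma_1=0$ this reads $k<2s$, and it is then also necessary and sufficient for mean square convergence, uniform in $t\ge T$, throughout the class. The factor two has a simple source. The argument of $f$ has size $r^{-1}$, but it moves by only $r^{-2}$ during the memory time $r^{-1}$ of the TD. At that resolution $f$ is a polynomial up to an error $r^{-2s}$, which $k$ differentiations multiply by $r^k$.
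\end{remark}

\section{Examples}\label{Se4}

We illustrate the results by two examples which can be analyzed without simulation.

\emph{A TD which does not differentiate a ramp.} Let $n=2$, $z^*=(-2,1)^\top$, $0<\rho<1/4$ and
\[
f(z)=-z_1-2z_2+3\sum_{j\in\mathbb Z}(z_2-2^{-j})\chi\big(\|2^jz-z^*\|/\rho\big).
\]
The terms of the sum have disjoint supports and uniformly bounded gradients, and $f$ differs from its Hurwitz linear part by at most $3\rho\|z\|$. For small $\rho$, therefore, $f$ is dissipative and satisfies (A1) with a quadratic $V$. Moreover $f(2z)=2f(z)$.

Take $x(0)=0$, and $v$ as in (A2) with $v(t)=t$ on $[0,2]$. If $\sigma_1=\sigma_2=\sigma_3=0$ and $r=2^j$, then $x_2(t)=X_2(rt)$ on $[0,2]$, where
\[
\dot X_1=X_2-1,\qquad \dot X_2=f(X),\qquad X(0)=0 .
\]
The only equilibrium of this system is $z^*$. Near it $f(z)=-(z_1+2)+(z_2-1)$, so it is a source. The forward orbit of $0$ is bounded by Lemma \ref{path}, and its closure omits $z^*$. On this compact set, $\int_0^1|X_2-1|d\tau$ is a continuous function of the initial point. It is positive, because $X_2\equiv1$ on an interval forces $\dot X=0$. Hence
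\[
\int_1^2|x_2(t)-\dot v(t)|dt\ge c>0\qquad\text{for all } r=2^j,\ j\ge0 .
\]
So Theorem \ref{th2} does not extend to $s=1$. With any fixed $\sigma_1>0$, Theorem \ref{th1} gives $\E x_2(t)=1+O(r^{-3/2})$ uniformly on $[1,2]$ for the same TD.

\emph{Asymmetric damping.} Take $n=3$ and $s=1$ in (\ref{fs}). Near the origin this is a linear TD whose coefficient of $z_2$ depends slightly on the sign of $z_2$. For $v(t)=-\cos t$, Theorem \ref{th3} shows that $\mathcal B_2$ stays away from zero whenever $\sigma_1=O(r^{-3/2})$. Raising the noise to $\sigma_1=r^{-1/2}$ gives $\mathcal B_2=O(1/r)$.

\section{Concluding remarks}\label{Se5}

Under (A1) and (A2), stability of the nominal system does not make a TD converge to the classical derivatives. Convergence of the mean is restored by enough smoothness of $f$ or by enough input noise, and for $s>1$ the exchange between the two has been determined exactly. For merely Lipschitz $f$ and $\sigma_1=o(r^{-1/2})$ we have lower bounds but not the worst-case order. Non-Lipschitz nonlinearities, such as Han's time-optimal one, are not covered.

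\section*{Appendix A: Proofs of Lemmas \ref{path}--\ref{CM}}

\emph{Proof of Lemma \ref{path}.} On $I_j$, compare $z$ with the solution of $\dot z=G(\tau,z)$ having the same value at the left endpoint. The $Q$-norm of the latter decays at rate at least $\gamma$. By Gronwall's inequality the two differ by at most $e^\Lambda\osc_{I_j}\eta$. Iteration gives the claim.

\emph{Proof of Lemma \ref{local}.} Let $Q=\frac12\nabla^2V(0)\ge\lambda_1I$. Near the origin $\nabla V(z)=2Qz+o(\|z\|)$ and $F(z)=O(\|z\|)$. Thus $z^\top QF(z)\le-\gamma|z|_Q^2$ on some ball $\|z\|\le\rho$. Keep $f$ on this ball and put $\tilde f(z)=(\|z\|/\rho)f(\rho z/\|z\|)$ outside. This function is globally Lipschitz, and it is dissipative by homogeneity.

In the error system, the drift differs from $F(y)$ only in components $1$ and $n$, by at most $D=Cr^{-1}(1+|w_1|+|w_2|)$. These two components carry independent Brownian motions with coefficients $O(r^{-1/2})$. For an integer $p\ge2$, It\^o's formula, (A1) and Young's inequality bound the drift of $V(y)^p$ by
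\[
pV^{p-1}\big(-\lambda_3\|y\|^2+CD\|y\|+C/r\big)\le-cV^p+C(D^{2p}+r^{-p}).
\]
Stop $e^{c\tau}V(y)^p$ at the exit times from large balls and take expectations. Since $\E D^{2p}\le Cr^{-2p}$, we obtain nonexplosion and, by Fatou's lemma, $\E V(y(\tau))^p\le C(e^{-c\tau}+r^{-p})$. Hence $\|y(\tau)\|_p\le Cr^{-1/2}$ for $\tau\ge rT/2$.

By Lemma \ref{path} and (\ref{osc}), the supremum of $\|\tilde y\|$ over any unit interval in $[\tau_0,\infty)$ has $L^p$ norm at most $Cr^{-1/2}$. A union bound shows that $\tilde y$ leaves a fixed ball on which $\tilde f=f$ during $[\tau_0,rt_0]$ with probability at most $Cr^{1-p/2}$. Outside this event $y(rt_0)=\tilde y(rt_0)$ by uniqueness. H\"older's inequality finishes the proof, as $p$ is arbitrary.

\emph{Proof of Lemma \ref{CM}.} Adding $h_{\theta,t}$ to $U$ leaves $U(-L)$ unchanged and adds to $\hat B$ the drift
\[
q_{\theta,t}(\tau)=\dot h_{\theta,t}+ah_{\theta,t}=\theta\big[\dot v(t+\tau/r)+\alpha_1v(t+\tau/r)-\alpha_1v(t-L/r)\big].
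\]
With $q=q_{\theta',t'}-q_{\theta,t}$, the Cameron--Martin formula reads
\begin{equation}\label{CMf}
\E\Phi(\theta',t')=\E\Big[\Phi(\theta,t)\exp\Big(\int_{-L}^0q\,d\hat B-\frac12\int_{-L}^0q^2d\tau\Big)\Big].
\end{equation}
The exponential is a smooth function of $(\theta',t')$ with values in the square integrable random variables. At $(\theta',t')=(\theta,t)$, each derivative of order $j$ is a finite sum of products of Wiener integrals and inner products of derivatives of $q_{\theta,t}$, with at most $j$ such derivatives in each product. Each of them has $L^2(-L,0)$ norm at most $C(1+|\theta|)\sqrt L$. Gaussian moment bounds and the Cauchy--Schwarz inequality give the result.

\section*{Appendix B: Proof of Lemma \ref{mix}}

All the functions $f_\nu$ are dissipative with the same $Q$, $\gamma$ and Lipschitz constant. The constants below depend on $f_\nu$ only through these data. Since $\nu\ge c/r$ and $n\ge2$, we have $\|\osc_I(\zeta/\nu)\|_p\le Cr^{-1/2}$ on unit intervals. By Lemma \ref{path}, $Z$ and $Z'$ stay bounded in $L^2$. Let $\mathbb B$ be the closed unit ball of $\R^{n+1}$.

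\emph{Step 1: A family of controls.} We construct paths $\omega_\xi:[0,1]\to\R$, $\xi\in\mathbb B$, with $\omega_\xi(0)=0$ and $C$-Lipschitz jointly in $(\xi,\tau)$, such that the solution of $dz=F_\nu(z)d\tau-e_1d\omega_\xi$, $z(0)=0$, satisfies
\begin{equation}\label{control}
\|(z(1),\omega_\xi(1))-\xi\|\le1/4 .
\end{equation}
For a Lipschitz function $\varphi$ with $\varphi(0)=0$, let $X$ solve
\begin{equation}\label{X}
X^{(n)}=f_\nu(\varphi,\dot X,\dots,X^{(n-1)})
\end{equation}
with zero initial data. Then $z=(\varphi,\dot X,\dots,X^{(n-1)})$ is the solution corresponding to $\omega=X-\varphi$. Let $\pi_\xi$ be the polynomial of degree at most $2n-1$ whose derivatives of orders $0,\dots,n-1$ vanish at $0$ and equal $\xi_1+\xi_{n+1},\xi_2,\dots,\xi_n$ at $1$. It is linear in $\xi$. For (\ref{control}) it suffices that $\varphi(1)=\xi_1$ and that $X-\pi_\xi$ be small together with its first $n-1$ derivatives.

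Dissipativity at $z_1e_1$ gives
\[
z_1Q_{1n}f_\nu(z_1e_1)\le-\gamma Q_{11}z_1^2 ,
\]
so $Q_{1n}\ne0$. Put $g=X^{(n-1)}-\pi_\xi^{(n-1)}$ and close (\ref{X}) by the feedback $\varphi=K_1Q_{1n}g$, $K_1>0$. Then $g f_\nu(\varphi e_1)\le-\gamma Q_{11}K_1g^2$. Let $g^*=\max_{[0,1]}|g|$, which bounds all derivatives of $X-\pi_\xi$ of order at most $n-1$. The Lipschitz property yields
\[
g\dot g\le-\gamma Q_{11}K_1g^2+C_0(1+g^*)|g|,
\]
with $C_0$ independent of $K_1$. As $g(0)=0$, it follows that $g^*\le C_0(1+g^*)/(\gamma Q_{11}K_1)$. We can therefore fix $K_1$ so that $g^*$ is as small as we wish. The resulting function $\varphi_\xi(\tau)$ is $C$-Lipschitz in $(\xi,\tau)$ by Gronwall's inequality.

Now use in (\ref{X}) the open-loop input $\varphi_\xi(\tau)+(\xi_1-\varphi_\xi(1))\tau^{K_2}$. It ends at $\xi_1$, and it changes $X,\dots,X^{(n-1)}$ by $O(1/K_2)$. Fixing $K_2$ large gives the required family.

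\emph{Step 2: Drift and overlap on one block.} Consider a time block, written as $[0,H]$. Replace $\zeta/\nu$ by a deterministic continuous path $\psi$ with $\osc_{[0,H]}\psi\le\epsilon_1\le1$. The constants $H>1$ and $\epsilon_1$ are chosen below. Start from $Z(0)=z$ and $U(0)=u$, where $|u|\le r$. Then
\begin{equation}\label{block}
dZ=F_\nu(Z)d\tau-e_1\,d\omega+e_n\,d\psi
\end{equation}
with $\omega=\bar\omega+U^0$, where
\[
\bar\omega(\tau)=(e^{-a\tau}-1)u+\int_0^\tau b,\qquad U^0(\tau)=\int_0^\tau e^{-a(\tau-\tau')}d\hat B(\tau').
\]
Here $|\dot{\bar\omega}|\le\alpha_1+K$, and the oscillations of $U^0$ on unit intervals have bounded means. By Lemma \ref{path}, if $e^{-\gamma H}\le1/2$, then
\begin{equation}\label{drift}
\E|Z(H)|_Q\le\tfrac12|z|_Q+K_0,
\end{equation}
with $K_0>0$ independent of $H$ and $\epsilon_1$. Set $R=8K_0$.

For a continuous path $\omega$ vanishing at $0$, let $\mathcal E_z(\omega)=(Z(H),\omega(H))$ be the endpoint of (\ref{block}). It is Lipschitz in $(\omega,\psi-\psi(0))$ for the supremum norm, with a constant depending on $H$. Put $\hat\omega_\xi(\tau)=\omega_\xi((\tau-H+1)_+)$. With this input and $\psi=0$, the state decays freely until time $H-1$. By (\ref{control}) we can fix $H$, with $e^{-\gamma H}\le1/2$, so that in this case $\|\mathcal E_z(\hat\omega_\xi)-\xi\|\le3/8$ for all $|z|_Q\le R$. We then fix $\epsilon_1$ so that, for all admissible $\psi$,
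\[
\|\mathcal E_z(\hat\omega_\xi+U^0)-\xi\|\le\tfrac12\qquad(\xi\in\mathbb B,\ |z|_Q\le R)
\]
on the event $\{\max_{[0,H]}|U^0|\le\epsilon_1\}$. This event has probability at least $c$, because integration by parts gives $\max|U^0|\le2\max|\hat B-\hat B(0)|$.

On this event the map $\Theta(\xi)=\mathcal E_z(\hat\omega_\xi+U^0)$ covers $\frac12\mathbb B$. Indeed, for $\xi_0\in\frac12\mathbb B$ the map $\xi\mapsto\xi_0+\xi-\Theta(\xi)$ has a fixed point in $\mathbb B$ by Brouwer's theorem. Since $\Theta$ is $C$-Lipschitz, every Borel set $A\subset\frac12\mathbb B$ satisfies $\operatorname{vol}A\le C\operatorname{vol}\Theta^{-1}(A)$. Taking expectations, we find
\[
c\operatorname{vol}A\le\int_{\mathbb B}\PP\{\mathcal E_z(\hat\omega_\xi+U^0)\in A\}\,d\xi\le C\,\PP\{\mathcal E_z(\bar\omega+U^0)\in A\}^{1/2}.
\]
The last step uses the Cameron--Martin formula and the Cauchy--Schwarz inequality: the shift $h=\hat\omega_\xi-\bar\omega$ of $U^0$ corresponds to the drift $\dot h+ah$, which is bounded by $C$.

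For any Borel set in $\R^{n+1}$, either it or its complement contains half the volume of $\frac12\mathbb B$. That set has probability at least some $\epsilon_2>0$ for every starting point with $|z|_Q\le R$. Also, $U(H)-\omega(H)$ is a deterministic number independent of $z$. The law $\Pi_{z,u}$ of $(Z(H),U(H))$ therefore satisfies
\begin{equation}\label{overlap}
\sup_A|\Pi_{z,u}(A)-\Pi_{z',u}(A)|\le1-\epsilon_2\qquad(|z|_Q,|z'|_Q\le R,\ |u|\le r).
\end{equation}

\emph{Step 3: Coupling.} The process $U$ relaxes only in a time of order $r$, so we must keep its two copies equal at the ends of the blocks. This is possible because $\Pi_{z,u}$ and $\Pi_{z',u}$ have the same $U$-marginal. Couple their common part $\Pi_{z,u}\wedge\Pi_{z',u}$ diagonally. The two remainders again have equal $U$-marginals, and we couple them independently given $U$. This defines a measurable transition $(z,z',u)\mapsto(\tilde z,\tilde z',\tilde u)$ for which the probability of $\tilde z\ne\tilde z'$ is at most the left side of (\ref{overlap}).

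Let $S=|z|_Q+|z'|_Q$, $\beta=\epsilon_2/(4K_0)$ and $\mathcal D(z,z')=\mathbf 1_{z\ne z'}(1+\beta S)$. If $z\neq z'$ and $|u|\le r$, then (\ref{drift}) and (\ref{overlap}) give
\[
\E\mathcal D(\tilde z,\tilde z')\le
\begin{cases}1+\frac34\beta S,&S>R,\\[1mm] 1-\frac12\epsilon_2+\frac12\beta S,&S\le R.\end{cases}
\]
Equal states remain equal. Hence $\E\mathcal D(\tilde z,\tilde z')\le\varrho\,\mathcal D(z,z')$ for $|u|\le r$, with a constant $\varrho<1$.

Apply this, conditionally on $\zeta$, to the $J=\lfloor L/H\rfloor$ consecutive blocks ending at $\tau_1$. Since $J\le r$, the probability that $\zeta/\nu$ oscillates by more than $\epsilon_1$ on some block is at most $Cr^{-2N}$. So is the probability that $|U|>r$ at the start of some block. Iterating the contraction up to the first such block, we see that the two copies differ at $\tau_1$ with probability at most $C(\varrho^J+r^{-2N})$. They have the laws of $Z(\tau_1)$ and $Z'(\tau_1)$, which are bounded in $L^2$. The Cauchy--Schwarz inequality proves the lemma.

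\section*{Appendix C: Proof of Theorem \ref{th1}}

Fix $t_0\ge T$. By Lemma \ref{local} we may replace $f,y$ by $\tilde f,\tilde y$, with $\tilde f$ chosen independently of $v$ and $x(0)$. We drop the tildes and estimate $m^{(k)}(t_0)$ in (\ref{mk}). Put $\theta_*=1/(r\nu)$, so that $cr^{-1/2}\le\theta_*\le\theta_0$ for a constant $\theta_0$.

For an integer $L\ge0$, let $Z^L$ solve (\ref{Z}) on $[-L,0]$ with $Z^L(-L)=0$ and $b(\tau)=\theta\dot v(t+\tau/r)$. Here $\theta$ is a free parameter, and $\theta=\theta_*$ corresponds to (\ref{err}). Set $\Psi_L(\theta,t)=\E Z_1^L(0)$. On $[0,\theta_0]\times[t_0,t_0+1]$, Lemmas \ref{mix}, \ref{path} and \ref{CM} give, for $L\le r$,
\[
\|\Psi_{L+1}-\Psi_L\|_{(0)}\le C(e^{-cL}+r^{-N}),\qquad \|\Psi_L\|_{(j)}\le C(L+1)^{j/2},
\]
where $\|\cdot\|_{(j)}$ is the supremum of all derivatives of order at most $j$. We use the classical interpolation inequality on a rectangle or interval of fixed size,
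\begin{equation}\label{interp}
\|g\|_{(j)}\le C\|g\|_{(0)}^{1-j/l}\|g\|_{(l)}^{j/l},\qquad 0<j<l .
\end{equation}
With $l=2j$ it yields $\|\Psi_{L+1}-\Psi_L\|_{(j)}\le C(e^{-cL}+r^{-N})^{1/2}(L+1)^{j/2}$. Let $L_*=\lfloor r^{1/3}\rfloor$ and $\Psi=\Psi_{L_*}$. Since $\Psi_0=0$, summing over $L<L_*$ with $N$ large gives
\begin{equation}\label{Psi}
\|\Psi\|_{(j)}\le C\qquad\text{for every } j .
\end{equation}

For $t\in[t_0,t_0+1]$, Lemma \ref{path} gives $\|y(rt-L_*)\|_2\le C(r^{-1}+\nu)\le C\nu$. Apply Lemma \ref{mix} on $[rt-L_*,rt]$ to $y/\nu$ and to the solution starting from zero. It shows that $|m(t)-\nu\Psi(\theta_*,t)|\le Cr^{-N}$ for every $N$. Moreover $\|m\|_{(n)}\le Cr^n$, by (\ref{mk}) and $m^{(n)}(t)=r^n\E f(y(rt))-v^{(n)}(t)$. By (\ref{interp}) with $l=n$ and $N$ large,
\begin{equation}\label{mPsi}
m^{(k)}(t_0)=\nu\,\partial_t^k\Psi(\theta_*,t_0)+O(r^{-2}),\qquad 1\le k\le n-1 .
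\end{equation}
The function $\Psi(0,t)$ does not depend on $t$. Taylor's formula in $\theta$ and (\ref{Psi}) therefore give, for $k\ge1$,
\begin{equation}\label{Taylor}
\partial_t^k\Psi(\theta_*,t_0)=\theta_*\partial_\theta\partial_t^k\Psi(0,t_0)+O(\theta_*^2).
\end{equation}
As $\nu\theta_*=1/r$, this proves (i).

Let $Z^\circ$ be the value of $Z_1^{L_*}(0)$ for $\theta=0$. By (\ref{CMf}), $\partial_\theta\Psi(0,t)=\mathcal L[\dot v(t+\cdot/r)]$, where
\[
\mathcal L[b]=\E\Big[Z^\circ\int_{-L_*}^0\Big(b(\tau)+a\int_{-L_*}^\tau b\Big)d\hat B(\tau)\Big],\qquad |\mathcal L[b]|\le CL_*^{1/2}\max|b| .
\]
This linear functional does not involve $v$ or $x(0)$. With $d_r=-\mathcal L[1]$ we obtain, for every $k\ge0$,
\begin{equation}\label{lag}
\partial_\theta\partial_t^k\Psi(0,t_0)=\mathcal L[v^{(k+1)}(t_0+\cdot/r)]=-d_rv^{(k+1)}(t_0)+O(L_*^{3/2}/r),
\end{equation}
and $L_*^{3/2}/r\le r^{-1/2}\le C\theta_*$. Applying (\ref{Psi}) and (\ref{lag}) with $k=0$ to the signal $\sin(t-t_0)$ shows that $|d_r|\le C$. Now (\ref{mPsi})--(\ref{lag}) give
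\[
m^{(k)}(t_0)=-\frac{d_r}{r}v^{(k+1)}(t_0)+O(\theta_*/r).
\]
Since $\theta_*/r$ is a constant multiple of $\sigma_1^{-1}r^{-3/2}$, Taylor's formula for $v^{(k)}$ proves (ii).

\section*{Appendix D: Proof of Theorem \ref{th2}}

\emph{Step 1: A smooth comparison system.} Let $\ell$ be the linear part of $f$ at the origin. It is contracting, by the local inequality in the proof of Lemma \ref{local}. For $\|z_0\|\le\rho/2$, let $\mathcal T$ be the Taylor polynomial of $f$ at $z_0$ of degree $\lceil s\rceil-1$, and put
\[
\tilde f=\ell+\chi(\|\cdot\|/\rho)(f-\ell),\qquad f^\flat=\ell+\chi(\|\cdot\|/\rho)(\mathcal T-\ell).
\]
Because $s>1$, the gradients of $\tilde f-\ell$ and $f^\flat-\ell$ tend to zero as $\rho\to0$, uniformly in $z$ and $z_0$. Fix $\rho$ so that both functions are contracting with the same $Q$ and $\gamma$. Fix $t_0\ge T$. By Lemma \ref{local} we may replace $f,y$ by $\tilde f,\tilde y$, and we drop the tildes. On $\R^n$ we then have
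\begin{equation}\label{flat}
|f(z)-f^\flat(z)|\le C\|z-z_0\|^s,\qquad \|\nabla f(z)-\nabla f^\flat(z)\|\le C\|z-z_0\|^{s-1}.
\end{equation}
Each derivative of $f^\flat$ of positive order is bounded, uniformly in $z_0$. We choose $z_0$ by
\begin{equation}\label{z0}
F(z_0)=r^{-1}\dot v(t_0)e_1 .
\end{equation}
This equation has a unique solution, since $z\mapsto z+\epsilon F(z)$ is a strict contraction in $|\cdot|_Q$ for small $\epsilon>0$. Dissipativity gives $\|z_0\|\le C/r$.

Let $Y^L(\tau;t)$ and $Y^{\flat,L}(\tau;t)$ solve (\ref{err}) on $[-L,0]$ from $z_0$, with $f$ and $f^\flat$ respectively. By contraction and Lemma \ref{path}, solutions of the two error systems started from $z_0$ converge in every $L^p$, exponentially fast, as the starting time tends to $-\infty$. The limits $y^\infty,y^{\flat,\infty}$ are solutions on $\R$ with bounded moments. Moreover $\E Y^L(0;t)\to\E y^\infty(rt)$ uniformly in $t$, and likewise with $\flat$. Since $\|y(rt_0)-y^\infty(rt_0)\|_2\le Ce^{-\gamma rT/2}$, we may work with
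\[
m(t)=\E y_1^\infty(rt),\qquad m^\flat(t)=\E y_1^{\flat,\infty}(rt).
\]
Both satisfy (\ref{mk}) for the respective solution.

For $j\ge1$, the pathwise derivative $P_j=\partial_t^jY^{\flat,L}$ vanishes at $-L$ and solves
\[
\dot P_j=(F^\flat)'(Y^{\flat,L})P_j-r^{-1}v^{(j+1)}(t+\tau/r)e_1+N_j .
\]
Here $N_1=0$, and $N_j$ is a sum of products of $P_1,\dots,P_{j-1}$ with bounded coefficients. The Jacobian $M$ of a contracting field satisfies $z^\top QMz\le-\gamma|z|_Q^2$. By induction $\|P_j\|\le C/r$, uniformly in $L,t$ and the noise. For $j=1$ the same argument applies to $f$. Bounds on derivatives pass to uniform limits in the sense of distributions, so
\begin{equation}\label{smooth}
|m'|\le C/r,\qquad |(m^\flat)^{(k)}|\le C/r\quad(1\le k\le n-1).
\end{equation}
This proves (i) for $k=1$. In Steps 2 and 3 we may assume $n\ge3$.

\emph{Step 2: The remainder has short memory.} Let $|t-t_0|\le1/r$. By (\ref{z0}), $Y^L-z_0$ satisfies the hypotheses of Lemma \ref{path} with $G(z)=F(z_0+z)-F(z_0)$ and
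\[
d\eta=-r^{-1}[\dot v(t+\tau/r)-\dot v(t_0)]e_1\,d\tau-\nu e_1\,dU+e_n\,d\zeta .
\]
The same holds with $\flat$, as $F^\flat(z_0)=F(z_0)$. By (\ref{osc}) and $n\ge3$, we have $\|\osc_{[-i-1,-i]}\eta\|_p\le C\delta(i+1)$ for $i\ge0$. A first consequence, on letting $L\to\infty$, is
\begin{equation}\label{near}
\|y^\infty(rt_0)-z_0\|_p\le C\delta .
\end{equation}
Next, let $\Xi$ be the largest distance from $z_0$ attained by the four paths $Y^L,Y^{L+1},Y^{\flat,L},Y^{\flat,L+1}$. Lemma \ref{path} gives $\|\Xi\|_p\le C\delta(L+1)^2$. Contraction and (\ref{flat}) give $\|Y^i-Y^{\flat,i}\|\le C\Xi^s$ on $[-i,0]$ for $i=L,L+1$.

On $[-L,0]$, the difference $\Delta=Y^{L+1}-Y^L$ solves $\dot\Delta=M\Delta$, where $M=\int_0^1F'(Y^L+\lambda\Delta)d\lambda$. Define $\Delta^\flat$ and $M^\flat$ in the same way. By (\ref{flat}) and the Lipschitz continuity of $(F^\flat)'$,
\[
\|M-M^\flat\|\le C\min\{1,\Xi^{s-1}+\Xi^s\}\le C\Xi^{s-1}.
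\]
Also $\|\Delta^\flat(\tau)\|\le Ce^{-\gamma(\tau+L)}\Xi$ and $\|(\Delta-\Delta^\flat)(-L)\|\le C\Xi^s$. Variation of constants in
\[
\tfrac{d}{d\tau}(\Delta-\Delta^\flat)=M(\Delta-\Delta^\flat)+(M-M^\flat)\Delta^\flat
\]
shows that $R_L(t):=(\Delta-\Delta^\flat)(0)$ has norm at most $C(L+1)e^{-\gamma L}\Xi^s$. Thus
\begin{equation}\label{RL}
\|R_L(t)\|_2\le C\delta^s(L+1)^{2s+1}e^{-\gamma L}.
\end{equation}

\emph{Step 3: The bias.} Since $Y^0=Y^{\flat,0}=z_0$, telescoping gives
\begin{equation}\label{series}
\E(y^\infty-y^{\flat,\infty})(rt)=\sum_{L\ge0}\E R_L(t).
\end{equation}
Suppose first that $\nu\le r^{-2}$, so that $\delta$ is comparable to $r^{-2}$. Component $k+1$ of (\ref{series}), with (\ref{mk}) and (\ref{RL}), gives
\[
|(m-m^\flat)^{(k)}(t_0)|\le Cr^k\delta^s\le Cr^{-k}\delta^{s-k}.
\]
Suppose next that $r^{-2}\le\nu\le r^{-1}$, so that $\delta$ is comparable to $\nu$. Keep $z_0$ and $f^\flat$ fixed while $t$ varies. Lemma \ref{CM} applies to the first component of $R_L(t)$, with window $L+1$ and $\theta=1/(r\nu)\ge1$. By (\ref{RL}), the first component of (\ref{series}) can be differentiated termwise for $|t-t_0|<1/r$, and
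\[
|(m-m^\flat)^{(k)}(t_0)|\le C(r\nu)^{-k}\delta^s\le Cr^{-k}\delta^{s-k}.
\]
In both cases (i) follows from (\ref{smooth}). If $\nu\ge r^{-1}$, it follows from Theorem \ref{th1}.

\emph{Step 4: The variance.} For any $n\ge2$, let $\bar y$ be the deterministic solution $y^\infty$ obtained with $\nu=0$ and $\zeta=0$. Lemma \ref{path} with $G(\tau,z)=F(\bar y(\tau)+z)-F(\bar y(\tau))$ gives
\[
\|y^\infty(rt_0)-\bar y(rt_0)\|_2\le C(\nu+r^{-n}+|\sigma_3|r^{1/2-n}).
\]
This bounds the standard deviation of $y_{k+1}^\infty(rt_0)$. Multiplying by $r^k$ and adding (i) proves (ii).

\section*{Appendix E: Proof of Theorem \ref{th3}}

The function $g(u)=\chi(u)u_+^s$ is of class $C^s$ and globally Lipschitz. The linear part of (\ref{fs}) has characteristic polynomial $(1+\lambda)^n$. For small $\varepsilon$, therefore, $f$ is contracting with $Q,\gamma$ independent of $\varepsilon$, and (A1) holds with $V(z)=|z|_Q^2$. The construction of $y^\infty$ and the proof of (\ref{near}) used no smoothness of $f$. They apply here for every $s\ge1$ and $t_0\in\R$.

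By stationarity, $m(t)=\E y_1^\infty(rt)$ and $G(t)=\E g(y_2^\infty(rt))$ are $2\pi$-periodic. Since $\|y(\tau)-y^\infty(\tau)\|_1\to0$ as $\tau\to\infty$, we have $\mathcal B_k\ge\max|m^{(k)}|$. Taking expectations in the error system gives $(1+r^{-1}\frac{d}{dt})^n(m+v)=v+\varepsilon G$. The unique bounded solution is
\begin{equation}\label{conv}
m=(\phi_r*v-v)+\varepsilon\,\phi_r*G ,
\end{equation}
where $\phi_r$ is the density of $\Gamma/r$, and $\Gamma$ is a sum of $n$ independent standard exponential variables, taken independent of the noises.

\emph{The term $r^{-1}$.} By contraction, $y^\infty$ is within $C/r$ of the stationary solution corresponding to $v=0$. Thus $G$ is within $C_1/r$ of a constant, with $C_1$ independent of small $\varepsilon$. By (\ref{conv}), the first Fourier coefficient of $m$ has modulus at least
\[
\tfrac12|(1+\mathrm i/r)^{-n}-1|-\varepsilon C_1/r\ge c/r
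\]
if $\varepsilon$ is small. That of $m^{(k)}$ has the same modulus, so $\mathcal B_k\ge c/r$.

\emph{The term $r^{-k}\delta^{s-k}$.} For $k\le s$ this term is $O(1/r)$. Let $k>s$, so that $n\ge3$. Put $h=Kr\delta$ with $K\ge1$, and suppose that $h\le h_0\le1$. The constants $K$ and $h_0$ are chosen below. By (\ref{z0}) and (\ref{near}),
\[
\|y_2^\infty(rt)-r^{-1}\sin t\|_p\le C\delta\qquad(t\in\R).
\]
For integers $|j|\le n$, set $\Upsilon_j=y_2^\infty(rjh-\Gamma)/(K\delta)$. Since $rh\ge K$,
\[
\|\Upsilon_j-j\|_p\le C/K+\|h^{-1}\sin(jh-\Gamma/r)-j\|_p\le C(K^{-1}+h^2),
\]
with $C$ independent of $K$ and $h$. Using $K\delta\le h$, we obtain
\[
(K\delta)^{-s}(\phi_r*G)(jh)=\E\big[\chi(K\delta\Upsilon_j)(\Upsilon_j)_+^s\big]=j_+^s+O(K^{-1}+h).
\]
The $k$-th difference of $j_+^s$ over $j=1-k,\dots,0,1$ equals one. Fix $K$ large and $h_0$ small. Then the corresponding difference of $\phi_r*G$, with step $h$, is at least $\frac12(K\delta)^s$. Hence
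\[
\max|(\phi_r*G)^{(k)}|\ge\tfrac12(K\delta)^sh^{-k}=c\,r^{-k}\delta^{s-k}.
\]
The $k$-th derivative of $\phi_r*v-v$ is $O(1/r)$, so (\ref{conv}) gives $\mathcal B_k\ge c\,r^{-k}\delta^{s-k}-C/r$. Together with $\mathcal B_k\ge c/r$, this proves the theorem when $h\le h_0$. If $h>h_0$, then $r^{-k}\delta^{s-k}=r^{-s}(r\delta)^{s-k}\le C/r$, and the bound $\mathcal B_k\ge c/r$ suffices.

\end{document}
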